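\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{One test function suffices to justify time dependent loss reweighting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Billera, Nordlinder and Murrell proved that a model with zero reweighted Generator Matching loss solves the Kolmogorov forward equation at every time and samples from the target distribution. This note gives a one-paragraph proof: if the equation fails at some time, then a single test function certifies that the loss is positive on a whole interval of times. Neither the change of time measure nor the continuity theorem used in the original proof is needed. The theorem is recovered in full, including time and state dependent parametrizations and Bregman divergences. The argument also shows the exact condition on the weighting, which is that every interval of times receives positive weight.
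\end{abstract}

\section{Introduction}
Flow matching and diffusion models are trained by averaging a regression loss over time, and the weight given to each time is often chosen empirically. \citet{bnm}, hereafter BNM, justified this practice within Generator Matching (GM) \citep{gm}. Their main result, Theorem~4.8, allows any time distribution that dominates Lebesgue measure, together with an almost everywhere positive weight. It states that a model with zero loss satisfies the forward equation at all times, and so has the correct law at time $1$.

The difficulty is that an average over time can overlook an error made at a single time. We show that such an error yields a strict inequality between two quantities that are continuous in time by hypothesis. The inequality therefore persists on an interval, which the loss cannot overlook. The proof is in Section~\ref{sec:main}. Apart from the hypotheses of the theorem, it uses only that a Bregman divergence is positive off the diagonal.

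\section{Preliminaries}\label{sec:prelim}
We keep the notation of BNM. The state space $S$ is Polish, $C_0(S)$ is the space of continuous real functions vanishing at infinity, with norm $\|\cdot\|_\infty$, and $\mathcal T\subset C_0(S)$ is a dense subspace of test functions. We write $\langle\mu,f\rangle=\int f\,d\mu$, and $\lambda$ for Lebesgue measure on $[0,1]$. All integrands are taken to be measurable, and $0\cdot\infty=0$.

A latent variable $Z\sim p_Z$ and conditional paths $p_t(dx|z)$ determine a marginal path $p_t$ and a posterior $p_{Z|t}(dz|x)$. Each conditional path has a generator $\mathcal L_t^z$. The model is trained to reproduce the marginal generator
\[\mathcal L_tf(x)=\mathbb E_{Z\sim p_{Z|t}(dz|x)}[\mathcal L_t^Zf(x)].\]
As in BNM, our starting point is that this operator generates $p_t$ (GM Proposition~1), meaning that it satisfies the Kolmogorov Forward Equation (KFE)
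\begin{equation}\label{eq:kfe}
\partial_t\langle p_t,f\rangle=\langle p_t,\mathcal L_tf\rangle,\qquad f\in\mathcal T,\quad t\in[0,1].
\end{equation}
The model has generator $\mathcal L_t^\theta$ and associated Markov process $X_t^\theta$. BNM assume five regularity conditions for both generators, which we restate in Appendix~\ref{app:gm}. Among them are the continuity of $t\mapsto\langle p_t,f\rangle$ and the norm continuity of $t\mapsto\mathcal L_tf$ and $t\mapsto\mathcal L_t^\theta f$, for each fixed $f\in\mathcal T$.

\section{Previous work}
The closest work, and the only earlier proof of the theorem that we know, is that of BNM. They absorb the weight into a new time distribution and prove that it still dominates $\lambda$ (their Lemma~4.7), rescale the divergence (Example~B.1), and deduce the KFE at almost every time. To reach the remaining times, they prove that $t\mapsto\langle p_t,\mathcal L_tf\rangle$ is continuous (Theorem~C.1). That proof first extends the continuity of the path from $\mathcal T$ to $C_0(S)$ by uniform limits, and then lets the measure and the integrand vary together. We replace these steps by inequality~\eqref{eq:witness} below. Like BNM, we use the positivity of the divergence and the density of $\mathcal T$, and we finish with the assumption that the KFE determines the marginals.

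The agreement of the conditional and marginal losses is a separate statement, going back in this setting to GM Proposition~2. It is this statement that \citet{lpgm} and \citet{vlde} extend to latent processes. For completeness, Sections~\ref{sec:cgm} and~\ref{sec:ef} derive the versions in BNM from a classical identity for Bregman divergences \citep{banerjee}. We claim no new idea in those two sections.

\section{Result}
\subsection{Linear parametrizations}
For each $(t,x)$, fix a finite dimensional inner product space $V_{t,x}$, a closed convex set $\Omega_{t,x}\subset V_{t,x}$ and a linear map $\mathcal K_{t,x}:\mathcal T\to V_{t,x}$. The conditional generators have the form $\mathcal L_t^zf(x)=\langle\mathcal K_{t,x}f,F_t^z(x)\rangle_{V_{t,x}}$, where $F_t^z(x)\in\Omega_{t,x}$ is integrable under the posterior, with mean $F_t(x)$. We then have
\begin{equation}\label{eq:param}
\mathcal L_tf(x)=\langle\mathcal K_{t,x}f,F_t(x)\rangle_{V_{t,x}},\qquad
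\mathcal L_t^\theta f(x)=\langle\mathcal K_{t,x}f,F_t^\theta(x)\rangle_{V_{t,x}}.
\end{equation}
The first equality is linearity of expectation. The second defines the model generator in terms of the network output $F_t^\theta(x)$.

\subsection{The weighted loss}\label{sec:loss}
Let $\phi_{t,x}:\Omega_{t,x}\to\mathbb R$ be continuous, strictly convex, and differentiable on a set $\widehat\Omega_{t,x}$, which is either $\Omega_{t,x}$ or its relative interior. This covers both types of Bregman divergence in BNM:
\[
D_{t,x}(y,v)=\phi_{t,x}(y)-\phi_{t,x}(v)-\langle y-v,\nabla\phi_{t,x}(v)\rangle_{V_{t,x}},
\qquad y\in\Omega_{t,x},\ v\in\widehat\Omega_{t,x}.
\]
By strict convexity, $D_{t,x}(y,v)>0$ unless $y=v$ (Lemma~\ref{lem:breg}(a)). Suppose that $F_t^\theta(x)\in\widehat\Omega_{t,x}$. Given a probability measure $\mathcal D$ on $[0,1]$ and a weight $w:[0,1]\to[0,\infty)$, the GM loss is
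\[
L_{\mathrm{gm}}(\theta)=\int w(t)\,\ell(t)\,\mathcal D(dt),
\qquad\text{where}\quad
\ell(t)=\int_S D_{t,x}\big(F_t(x),F_t^\theta(x)\big)\,p_t(dx).
\]
Our only requirement on the weighting is that
\begin{equation}\label{eq:W}
\mathcal D\big(I\cap\{w>0\}\big)>0\quad\text{for every nonempty open interval } I\subset(0,1).\tag{W}
\end{equation}
BNM assume that $\mathcal D\gg\lambda$ and that $w>0$ holds $\lambda$-almost everywhere. Their hypotheses imply \eqref{eq:W}, because then $\lambda(I\cap\{w>0\})=\lambda(I)>0$. The next theorem therefore contains their Theorem~4.8.

\subsection{Time dependent loss reweighting}\label{sec:main}
\begin{theorem}\label{thm:main}
Let $\mathcal L_t$ and $\mathcal L_t^\theta$ satisfy the assumptions of Appendix~\ref{app:gm} with a common class $\mathcal T$, and let \eqref{eq:W} hold. If $L_{\mathrm{gm}}(\theta)=0$, then $\mathcal L_t^\theta$ solves the KFE for $p_t$ at every $t\in[0,1]$. Moreover, if $X_0^\theta\sim p_0$, then $X_t^\theta\sim p_t$ for all $t$, and in particular $X_1^\theta\sim p_1$.
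\end{theorem}

\begin{proof}
Fix $f\in\mathcal T$ and put $g_t=|\mathcal L_t^\theta f-\mathcal L_tf|$, which lies in $C_0(S)$ by Assumption~\ref{a:feller}. Suppose that $\langle p_s,g_s\rangle>0$ for some $s\in[0,1]$. Since $\mathcal T$ is dense, there is a $\psi\in\mathcal T$ with $\|\psi-g_s\|_\infty<\frac12\langle p_s,g_s\rangle$. Then
\begin{equation}\label{eq:witness}
\langle p_t,\psi\rangle>\|\psi-g_t\|_\infty
\end{equation}
holds at $t=s$. Both sides are continuous in $t$, by Assumptions~\ref{a:path} and~\ref{a:test} respectively, so \eqref{eq:witness} holds on a nonempty open interval $I$. But \eqref{eq:witness} fails whenever $\ell(t)=0$: in that case $F_t^\theta=F_t$ and hence $g_t=0$ hold $p_t$-almost surely, so that
\[\langle p_t,\psi\rangle=\langle p_t,\psi-g_t\rangle\le\|\psi-g_t\|_\infty.\]
Thus $\ell>0$ on $I$, and \eqref{eq:W} gives $L_{\mathrm{gm}}(\theta)>0$, a contradiction. Hence $\langle p_t,g_t\rangle=0$ for every $t\in[0,1]$, and \eqref{eq:kfe} holds with $\mathcal L_t^\theta$ in place of $\mathcal L_t$. As $f$ was arbitrary, Assumption~\ref{a:unique} gives $X_t^\theta\sim p_t$.
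\end{proof}

\begin{remark}
The proof gives more than the KFE: for every $t$ and $f$, we have $\mathcal L_t^\theta f=\mathcal L_tf$ almost surely under $p_t$. It does not use that $w$ is integrable or that $V_{t,x}$ is finite dimensional. Nor does it require $w$, $D_{t,x}$ or $\ell$ to be continuous in time.
\end{remark}

\begin{example}
Condition \eqref{eq:W} holds if $w\equiv1$ and $\mathcal D$ has an atom at each dyadic rational. The time distribution may therefore be singular with respect to $\lambda$.
\end{example}

\begin{example}[Condition \eqref{eq:W} cannot be weakened]
Suppose that $\mathcal D(I\cap\{w>0\})=0$ for some nonempty open interval $I\subset(0,1)$. Let $r$ be a continuous function that is positive on $I$ and zero elsewhere. On $S=\{0,1\}$, with $\mathcal T=\mathbb R^S$ and $\Omega_{t,x}=[0,\infty)$, take
\[
p_t=\delta_0,\qquad \mathcal K_{t,x}f=f(1)-f(x),\qquad F_t\equiv0,\qquad F_t^\theta\equiv r(t),\qquad D_{t,x}(y,v)=(y-v)^2.
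\]
Both processes are two-state chains with continuous rates, so the regularity assumptions hold. The loss is $\int_I wr^2\,d\mathcal D=0$. However, $\mathbb P(X_1^\theta=0)=\exp(-\int_0^1r\,dt)<1$, so $X_1^\theta$ does not have law $p_1$.
\end{example}

\subsection{Conditional Generator Matching}\label{sec:cgm}
In practice one minimizes the conditional loss
\[
L_{\mathrm{cgm}}(\theta)=\mathbb E_{t\sim\mathcal D,\;x\sim p_t,\;Z\sim p_{Z|t}(dz|x)}\big[w(t)D_{t,x}(F_t^Z(x),F_t^\theta(x))\big].
\]

\begin{theorem}\label{thm:cgm}
There is a constant $C\in[0,\infty]$, not depending on the model, such that $L_{\mathrm{cgm}}(\theta)=L_{\mathrm{gm}}(\theta)+C$.
\end{theorem}
\begin{proof}
For fixed $(t,x)$, apply Lemma~\ref{lem:breg}(b) with $Y=F_t^Z(x)$ and $v=F_t^\theta(x)$. All three terms are nonnegative, so we may integrate the identity against $w(t)\,p_t(dx)\,\mathcal D(dt)$.
\end{proof}

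The integrability conditions of BNM say that $L_{\mathrm{gm}}(\theta)$ is finite, and that $F_t$ is itself an admissible prediction with finite conditional loss. The latter gives $C<\infty$, so the two losses have the same gradients and minimizers. This is their Theorem~4.12. If some model in the class has zero GM loss, then so does every minimizer of $L_{\mathrm{cgm}}$, and Theorem~\ref{thm:main} applies to it.

\subsection{Edit Flows}\label{sec:ef}
In Edit Flows \citep{ef}, joint rates $u_t(x,z|x_t,z_t)$ generate a path $p_t(x,z)$. The training target is the rate vector $U=\sum_zu_t(\cdot,z|x_t,z_t)\in V_{t,x_t}$, and the marginal rate $u_t(\cdot|x_t)$ is its mean under $z_t\sim p_t(z_t|x_t)$. Let $a(t),b(t)>0$ be such that $a(t)U\in\Omega_{t,x_t}$ and $b(t)u_t^\theta(\cdot|x_t)\in\widehat\Omega_{t,x_t}$. Taking these two vectors as $Y$ and $v$ in the proof of Theorem~\ref{thm:cgm} gives
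\[
\mathbb E\big[w(t)D_{t,x_t}\big(a(t)U,\,b(t)u_t^\theta(\cdot|x_t)\big)\big]
=\mathbb E\big[w(t)D_{t,x_t}\big(a(t)u_t(\cdot|x_t),\,b(t)u_t^\theta(\cdot|x_t)\big)\big]+C',
\]
where $t\sim\mathcal D$, $(x_t,z_t)\sim p_t$, and $C'\ge0$ does not depend on the model. BNM Theorem~4.21 assumes that the expectation on the right is finite, and that the one on the left is finite when $u_t^\theta$ is replaced by $u_t$. Hence $C'<\infty$, and the equality of gradients asserted there follows.

\appendix
\section{Properties of Bregman divergences}
Both facts below are classical; see \citet{banerjee}. We use the setting of Section~\ref{sec:loss} and omit the subscripts $t,x$.

\begin{lemma}\label{lem:breg}
Let $v\in\widehat\Omega$.
\begin{enumerate}
\item[(a)] $D(v,v)=0$, and $D(y,v)>0$ for every other $y\in\Omega$.
\item[(b)] If $Y$ is an integrable $\Omega$-valued random vector, then
\[\mathbb E[D(Y,v)]=D(\mathbb EY,v)+J,\qquad\text{where}\quad J=\mathbb E[\phi(Y)]-\phi(\mathbb EY)\in[0,\infty].\]
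\end{enumerate}
\end{lemma}
\begin{proof}
(a) The first claim is immediate. For $y\ne v$, strict convexity makes the difference quotient $q(h)=\big(\phi(v+h(y-v))-\phi(v)\big)/h$ strictly increasing on $(0,1]$. Hence $D(y,v)=q(1)-q(0^+)>0$.

(b) We have $\mathbb EY\in\Omega$ because $\Omega$ is closed and convex, and $J\ge0$ by Jensen's inequality. The function $D(\cdot,v)-\phi$ is affine, so its expectation at $Y$ is finite and equals its value at $\mathbb EY$. This is the stated identity.
\end{proof}

\section{Regularity conditions from Generator Matching}\label{app:gm}
These are the hypotheses of BNM Theorem~4.8, numbered as in their Appendix~C and originating in GM Appendix~A.2. We state them for $\mathcal L_t$ and its process $X_t$. They are also imposed on $\mathcal L_t^\theta$ and $X_t^\theta$.
\begin{enumerate}
\item\label{a:feller} The process is Feller in the sense of GM. We use only the part of this condition saying that $\mathcal L_t$ maps $\mathcal T$ into $C_0(S)$.
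\item The number of discontinuities of the process has finite expectation. We do not use this condition.
\item\label{a:test} The subspace $\mathcal T$ is dense in $C_0(S)$, lies in the domain of each $\mathcal L_t$, and separates probability measures. For $f\in\mathcal T$, the map $t\mapsto\mathcal L_tf$ is continuous from $[0,1]$ to $(C_0(S),\|\cdot\|_\infty)$.
\item\label{a:path} For a probability path $(p_t)$ and $f\in\mathcal T$, the function $t\mapsto\langle p_t,f\rangle$ is continuous on $[0,1]$.
\item\label{a:unique} The KFE determines the marginals: if a probability path $(p_t)$ satisfies \eqref{eq:kfe} and $X_0\sim p_0$, then $X_t\sim p_t$ for all $t\in[0,1]$.
\end{enumerate}

\end{document}
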